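# Learning and Criticality in Symmetric Threshold Equilibria of Content Diffusion on Sparse Random Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Threshold models of diffusion usually take the thresholds as given. We let rational users choose them, and ask whether the resulting cascade tells good content from bad. Each of about $n$ users follows $d\ge2$ random others and sets a threshold on how many of them have viewed a content, whose age is not observed. Private signals may be bounded, provided that they can tip the decision either way. The content is pushed to $m\ge 2$ users regardless of its quality.

If the content lives for at least $n/m$ rounds, we prove that every symmetric equilibrium attains the full-information utility up to $O(r)$, where $r=d\sqrt{m/n}+(\log m)/m$. For bounded signals, $d\ge3$, unlimited lifetime, and small $r$ and $d^2(\log n)/n$, this rate is tight. In that regime every symmetric equilibrium uses only the thresholds 1 and 2, and makes good content critical up to $O(r)$ and bad content subcritical. For unlimited lifetime, learning extends to undirected random regular networks of degree at least 3, as first the size grows and then the pushed fraction vanishes. With bounded signals, showing users the global viewcount destroys learning.

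**Index Terms:** content diffusion, threshold models, social learning, random networks, Bayesian equilibria.

## I. Introduction

Much online content reaches its audience in two stages. A provider pushes it to a few users, and the others then decide whether to view it by looking at who already has. The second stage is commonly described by the threshold models of Granovetter [2] and Watts [3]. Their predictions are very sensitive to the distribution of thresholds, which they leave unexplained.

Altman, De Pellegrini, El-Azouzi, Miorandi and Jimenez [1] proposed to treat thresholds as strategies. They asked whether threshold behavior can result from rational choice, and how quality can be inferred from views when only some viewers are informed. In their model the threshold applies to the global viewcount, and the information comes from a push that is faster for good content. They found continua of equilibria.

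We consider the harder situation in which the push says nothing about quality. All information then lies with users who would rather let others go first. With a global counter and bounded signals, this free riding prevents learning, as in the investment game of Chamley and Gale [4]. We show that the outcome is reversed when users count views only among their contacts. The reason is that a user who sees one contact view cannot tell a nearby push from the arrival of a large cascade. She may therefore be willing to act on her own signal.

*Novel contribution.* We study symmetric equilibria in threshold strategies, with private signals that can tip the decision either way. Let $r=d\sqrt{m/n}+(\log m)/m$.

1. **Learning.** On a random directed network with $d\ge2$, and for a lifetime of at least $n/m$ rounds, every such equilibrium loses only $O(r)$ relative to full information. The loss includes the cost of delay (Theorem 1).
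2. **The thresholds that emerge.** Suppose that signals are bounded, $d\ge3$, the lifetime is unlimited, and $r$ and $d^2(\log n)/n$ are small. Then the most optimistic users view after one contact and all others after two. The reproduction number is $1+O(r)$ for good content and bounded away from 1 from below for bad content. The loss is of order exactly $r$ (Theorem 2).
3. **Reciprocal ties.** For unlimited lifetime and $d\ge3$, the loss on undirected random regular networks is $O(d\sqrt\varepsilon)$ in the limit $n\to\infty$, $m/n\to\varepsilon$ (Theorem 3).
4. **Public counters.** With bounded signals, the loss in the directed model stays above a positive constant if the global viewcount is shown, if there is no push, or if $d=1$ (Theorem 4).

Sec. II gives the model, and Secs. III–VI prove these results in turn. Sec. VII discusses earlier work, of which [5] and [6] are the closest, and Sec. VIII concludes.

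## II. System Model

A content has quality $\theta\in\{G,B\}$, with prior $(\pi_G,\pi_B)$. There are $n+1$ users. Of these, $m$ are *push users*, who view the content in round 0 whatever its quality. Unless stated otherwise, $2\le m<n$. We write
$$\varepsilon=\frac mn,\qquad r=d\sqrt\varepsilon+\frac{\log m}{m}.$$

The others are *pull users*. Each has $d\ge2$ links, pointing to users drawn independently and uniformly from the $n$ others. Her *local viewcount* $K_t$ is the number of her links that point to users who have viewed by round $t$. She does not observe the round, the network, or which users were pushed.

Pull users receive private signals, i.i.d. given $\theta$ and independent of the network. A signal is summarized by the belief $p=\mathbb P(G\mid\text{signal})$. Throughout we assume
$$\mathbb P(p>1/2)>0\quad\text{and}\quad\mathbb P(p<1/2)>0.\tag{A}$$
Most users may be entirely uninformed. Some such assumption is needed: if $p<1/2$ always, it is an equilibrium for no pull user to view. Signals are *bounded* if $p\in[\underline p,1-\underline p]$ for some $\underline p>0$.

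The letters $c,C$ denote positive constants that depend only on the law of $p$ and may change from line to line.

### Game model

*Players* are the pull users.

*Strategies* map $p$, possibly at random, to a threshold $\beta\in\{0,\dots,d+1\}$. The user decides to view at $t_\beta=\min\{t\ge0:K_t\ge\beta\}$, and her view is recorded in round $t_\beta+1$. Threshold $d+1$ means never viewing.

*Utilities* are those of [1], divided by the lifetime $\tau\in\mathbb N\cup\{\infty\}$. The user gains $(1-t_\beta/\tau)^+$ if the content is good and loses the same amount if it is bad. For $\tau=\infty$ this amount is $\mathbf 1\{t_\beta<\infty\}$.

*Equilibrium* always means symmetric Bayes–Nash equilibrium of the finite game. Let $a_\theta(k)=\mathbb P_\theta(\beta\le k)$. The feasible pairs $(a_G,a_B)$ form a compact convex set. A user's expected utility is linear in her own pair and continuous in that of the others, so equilibria exist by Kakutani's theorem.

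Let $V$ be the expected utility in equilibrium. A user who knew $\theta$ would obtain $\pi_G$, so we define the *loss*
$$L=\pi_G-V.$$
For $\tau=\infty$, this is the probability of a wrong decision. Since the thresholds $0$ and $d+1$ are available, (A) gives
$$V\ge V_0:=\mathbb E(2p-1)^+>\max(0,\pi_G-\pi_B).\tag{1}$$

A tagged user has no influence on others before she views. Hence $t_\beta$ can be computed in the process in which she never views. Let $X_t$ be the fraction of the other $n$ users who have viewed by round $t$ in that process.

For finite $\tau$, set $(X,K)=(X_T,K_T)$, where $T$ is independent and uniform on $\{0,\dots,\tau-1\}$. For $\tau=\infty$, let $(X,K)$ be the final values. In both cases her utility is
$$U(p,\beta)=p\,\mathbb P_G(K\ge\beta)-(1-p)\,\mathbb P_B(K\ge\beta).\tag{2}$$
We write $w_\theta(k)=\mathbb P_\theta(K=k)$, and omit $\theta$ when a statement concerns one fixed state.

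## III. Local Viewcount

### A. Reduction to a scalar recursion

Define
$$f(x)=\mathbb E\,a(\mathrm{Bin}(d,x)),\qquad\varphi(x)=\varepsilon+(1-\varepsilon)f(x),\qquad R=\varphi'(0).$$
The slope $R$ is the reproduction number of a small cascade. The second differences of $a$ lie in $[-1,1]$, so $|\varphi''|\le d^2$ and
$$|\varphi(x)-\varphi(0)-Rx|\le d^2x^2/2.\tag{3}$$

The following representation is of a kind familiar in bootstrap percolation [7].

**Lemma 1.** Let $Y_1,\dots,Y_{n-m}$ be i.i.d. with $\mathbb P(Y_i\le x)=f(x)$ on $[0,1]$, and let
$$\Phi(x)=\frac{m+\#\{i:Y_i\le x\}}{n}.$$
In distribution, $X_0=\varepsilon$, $X_{t+1}=\Phi(X_t)$ and $K_t=\#\{j\le d:u_j\le X_t\}$. Here the $u_j$ are independent and uniform on $[0,1]$, and independent of $\Phi$.

*Proof.* In round $t$, reveal the links that point to the new viewers. Consider an unrevealed link of a user who has not yet viewed. Given the past, it is revealed with probability $(X_t-X_{t-1})/(1-X_{t-1})$, where $X_{-1}=0$, independently of the other links.

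The same transition law arises if each link carries an independent uniform label and is revealed once $X_t$ reaches that label. Let $Y_i$ be the $\beta_i$-th smallest label of user $i$, with $Y_i=0$ if $\beta_i=0$ and $Y_i=\infty$ if $\beta_i=d+1$. Then $Y_i$ has the stated law, and $i$ views by round $t+1$ exactly when $Y_i\le X_t$. ∎

By monotonicity and by telescoping,
$$\Phi(x)\le x\ \Longrightarrow\ X\le x,\qquad\quad\mathbb E|\Phi(X)-X|\le1/\tau.\tag{4}$$
In particular, $\Phi(X)=X$ when $\tau=\infty$.

The variable $n\Phi(x)$ is a sum of $n$ independent indicators, with mean $n\varphi(x)$. The Chernoff–Hoeffding bound [8] has exponent $n\int_y^{\varphi(x)}\frac{u-y}{u(1-u)}\,du$ for a deviation of $\Phi(x)$ to $y\in(0,1)$. For $z>0$ it gives
$$\varphi(x)\ge y+z\ \Longrightarrow\ \mathbb P(\Phi(x)\le y)\le\exp\Big(-\frac{nz^2}{2(y+z)(1-y)}\Big),\tag{5}$$
$$\varphi(x)\le y-z\ \Longrightarrow\ \mathbb P(\Phi(x)\ge y)\le\exp\Big(-\frac{nz^2}{2y}\Big).\tag{6}$$

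We also need to compare $\Phi$ and $\varphi$ at the random point $X$. The usual uniform error $n^{-1/2}$ is too large when $m$ is small.

**Lemma 2.** For each $\eta\in(0,1)$ there is a random $W\ge0$, whose mean is bounded in terms of $\eta$ alone, such that for all $x$
$$|\Phi(x)-\varphi(x)|\le\eta\,\Phi(x)(1-\Phi(x))+W/n.$$

*Proof.* Put $n'=n-m$ and $\eta'=\eta/4$. Write $n\Phi(x)=m+S(f(x))$, where $S(u)$ counts how many of $n'$ independent uniform variables are at most $u$. For integers $0\le j\le n'$ and $z\ge0$, Bernstein's inequality gives
$$\mathbb P\big(|S(j/n')-j|>\eta'j+z\big)\le2e^{-c_\eta(j+z)}.$$
Sum over $j$, and use monotonicity of $S$ between grid points. Then repeat the argument from the other end of $[0,1]$. This yields $W'\ge 0$ of bounded mean such that, for all $u$,
$$\Delta(u):=|S(u)-n'u|\le\eta'n'\min(u,1-u)+W'.$$
The right side is at most $\eta'\min(S,n'-S)+\eta'\Delta+W'$. Hence $\Delta\le2\eta'\min(S,n'-S)+2W'$. Finally, at $u=f(x)$ we have $\min(S,n'-S)\le2n\Phi(x)(1-\Phi(x))$. ∎

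### B. Equilibrium analysis

The next lemma is a quantitative, finite-population form of the imitation argument of Banerjee and Fudenberg [5].

**Lemma 3.** Let $\tau\ge1/\varepsilon$. In every equilibrium,
$$D_\theta:=\mathbb E_\theta[X(1-X)]\le C\varepsilon\qquad(\theta=G,B),$$
and $0\le V-(\pi_G\mathbb E_GX-\pi_B\mathbb E_BX)\le C\varepsilon$.

*Proof.* Let $U^*(p)=\max_\beta U(p,\beta)$. A threshold drawn uniformly from $\{1,\dots,d\}$ yields
$$\bar U(p)=p\,\mathbb E_GX-(1-p)\mathbb E_BX.$$
Exactly $K(d-K)$ pairs $1\le k<k'\le d$ satisfy $k\le K<k'$, and $\mathbb E_\theta[K(d-K)]=d(d-1)D_\theta$. Therefore
$$\sum_{1\le k<k'\le d}\big[U(p,k)-U(p,k')\big]=d(d-1)\big[pD_G-(1-p)D_B\big].$$
Each summand has absolute value at most $[U^*(p)-U(p,k)]+[U^*(p)-U(p,k')]$. Summing these bounds gives
$$U^*(p)-\bar U(p)\ge|pD_G-(1-p)D_B|.\tag{7}$$
Let $s=\min_z\mathbb E|p-z|$, which is positive by (A). Taking expectations in (7),
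$$\Gamma:=V-(\pi_G\mathbb E_GX-\pi_B\mathbb E_BX)\ge s(D_G+D_B).$$

By symmetry of the equilibrium, $V=\pi_G\mathbb E_Gf_G(X)-\pi_B\mathbb E_Bf_B(X)$. Since $|f-\varphi|\le\varepsilon$, Lemma 2 gives
$$|f(X)-X|\le\varepsilon+\eta X(1-X)+W/n+2|\Phi(X)-X|.$$
Take $\eta=s/2$ and use (4). We obtain $\Gamma\le\frac s2(D_G+D_B)+C\varepsilon$, and both claims follow. ∎

Lemma 3 says that the population is nearly unanimous. It leaves open that the unanimous verdict is random, and so often wrong. The next lemma excludes this. If a cascade has a real chance of taking off, then even its failures are much larger than $\varepsilon$, and Lemma 3 makes such failures rare.

**Lemma 4.** Let $\tau\ge1/\varepsilon$, $r\le1/432$ and $x_1=\varepsilon/(108r)$. In every equilibrium, each state satisfies one of the following:

i. $\mathbb EX\le2r$;

ii. $\mathbb E(1-X)\le Cr$ and $\varphi(0)+(R-1)x_1\ge-\varepsilon$.

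*Proof.* Note that $4\varepsilon\le x_1\le r$, that $1/m\le r$, and that $n\varepsilon^2/x_1\ge108\log m$.

Suppose first that $\varphi(x_1)\le x_1-\varepsilon/2$. By (4) and (6),
$$\mathbb P(X>x_1)\le e^{-n\varepsilon^2/(8x_1)}\le1/m,$$
which gives i.

Otherwise, consider $\ell(x)=\varphi(0)+(R-1)x$. By (3), it is within $\varepsilon/6$ of $\varphi(x)-x$ on $[0,x_1]$. Thus $\ell(x_1)\ge-\varepsilon$, while $\ell(0)\ge\varepsilon$. On $[0,x_1/4]$ it follows that $\ell\ge\varepsilon/2$, and so $\varphi(x)\ge x+\varepsilon/3$.

This interval contains at most $m^2$ positive multiples of $1/n$. At each of them, (5) gives
$$\mathbb P\big(\Phi(x)\le x+\varepsilon/6\big)\le e^{-n\varepsilon^2/(36x_1)}\le m^{-3}.$$
So, with probability at least $1-1/m$, the sequence $X_t$ gains at least $\varepsilon/6$ per round while it is in $[0,x_1/4]$. It then spends at most $1/r$ rounds there. Hence
$$\mathbb P(X\le x_1/4)\le\frac1m+\frac1{r\tau}\le2r.$$
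By Lemma 3, $\mathbb E(1-X)\le2r+4D/x_1\le Cr$. ∎

**Theorem 1.** Assume (A), $d\ge2$, $2\le m<n$ and $n/m\le\tau\le\infty$. Every equilibrium satisfies
$$L+\mathbb E_G(1-X)+\mathbb E_BX\ \le\ C\Big(d\sqrt{\frac mn}+\frac{\log m}{m}\Big).$$

*Proof.* We may assume that $r$ is small, since otherwise the bound is trivial. By Lemma 4, each of $\mathbb E_GX$ and $\mathbb E_BX$ is within $Cr$ of 0 or 1. By Lemma 3, $V$ is correspondingly within $Cr$ of $0$, $-\pi_B$, $\pi_G-\pi_B$ or $\pi_G$. Inequality (1) excludes the first three values. So state $G$ is in case ii of Lemma 4 and state $B$ is in case i. ∎

For fixed $d$, any push with $m\to\infty$ and $m=o(n)$ therefore suffices. The pushed views contain no information, yet they lead the other users to pool theirs.

## IV. Structure of the Equilibria

In this section we assume
$$\text{bounded signals},\quad d\ge3,\quad\tau=\infty,\quad r\le c_0,\quad d^2\log n\le c_0n,\tag{H}$$
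where $c_0>0$ is sufficiently small, depending only on the law of $p$. In particular, $m$ is large. We fix an equilibrium and put
$$q=w_G(0)=\mathbb E_G(1-X)^d,\qquad M=w_G(1)/d=\mathbb E_G[X(1-X)^{d-1}].$$
By Theorem 1, $q\le Cr$.

**Lemma 5.** Under (H), only the thresholds 1 and 2 are used. Moreover $R_B\le1-c$, $\mathbb E_BX^2\le C\varepsilon^2$ and $M\ge c\varepsilon$.

*Proof.* By Theorem 1, $\bar U(p)\ge p-Cr>\max(0,2p-1)$. So the thresholds $0$ and $d+1$ are unused, and $\varphi(0)=\varepsilon$.

*Bad content is subcritical.* By Lemma 3, Theorem 1 and Markov's inequality, there is a constant $\kappa\ge1$ with
$$\mathbb P_B(X\le\kappa\varepsilon)\ge1/2.\tag{8}$$
Let $\gamma=1/(4\kappa)$, and suppose that $R_B>1-\gamma$. Then (3) gives $\varphi_B(x)\ge x+\varepsilon/2$ for $x\le\kappa\varepsilon$. Since $\Phi(X)=X$, a union bound and (5) give $\mathbb P_B(X\le\kappa\varepsilon)\le\kappa me^{-cm}$. This contradicts (8), so $R_B\le1-\gamma$.

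*Subcritical cascades are small.* Consider any state with $R\le1-\gamma$. By (3), $\varphi(x)\le(1-\gamma/4)x$ for $4\varepsilon/\gamma\le x\le\gamma/d^2$. In this range, (4) and (6) give $\mathbb P(X>x)\le e^{-\gamma^2nx/32}$. Integrating and using (H),
$$\mathbb EX^2\le C\varepsilon^2+C/n^2+e^{-\gamma^3n/(32d^2)}\le C\varepsilon^2.\tag{9}$$

*Threshold 1 is used.* Otherwise $R_G=0$, and (9) contradicts Theorem 1. So for some belief $p\in[\underline p,1-\underline p]$,
$$U(p,1)-U(p,2)=p\,w_G(1)-(1-p)w_B(1)\ge0.$$
By (8) and $X\ge\varepsilon$, we have $w_B(1)\ge\frac12d\varepsilon(1-\kappa\varepsilon)^{d-1}\ge d\varepsilon/4$. Hence $M\ge c\varepsilon$.

*No threshold above 2 is used.* By Cauchy–Schwarz,
$$w_G(2)=\binom d2\mathbb E_G[X^2(1-X)^{d-2}]\ge\binom d2\frac{M^2}{q}\ge\binom d2\frac{c\varepsilon^2}{r}.$$
By (9), $\mathbb P_B(K\ge2)\le\binom d2C\varepsilon^2$. For small $r$, every belief $p$ and every $k>2$ therefore satisfy
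$$U(p,2)-U(p,k)\ge\underline p\,w_G(2)-\mathbb P_B(K\ge2)>0.\qquad∎$$

Let $\alpha_\theta=\mathbb P_\theta(\beta=1)$, so that $R_\theta=(1-\varepsilon)d\alpha_\theta$. Put $\delta=d\alpha_G-1$. State $G$ is in case ii of Lemma 4, which gives
$$\delta\ge R_G-1\ge-216r.\tag{10}$$
By Lemma 5, $f_G(x)=\mathbb P(\mathrm{Bin}(d,x)\ge2)+(1+\delta)x(1-x)^{d-1}$. Subtract $x=\mathbb E\,\mathrm{Bin}(d,x)/d$ and use $\varphi_G\ge f_G$ to obtain
$$\varphi_G(x)-x\ge(1-x)\Big[\mathbb P(\mathrm{Bin}(d-1,x)\ge2)+\delta x(1-x)^{d-2}\Big].\tag{11}$$
For $d\ge3$ we also have
$$\mathbb P(\mathrm{Bin}(d-1,x)\ge2)\ge\tfrac1{25}\min(1,d^2x^2).\tag{12}$$
For $x\le1/d$ this follows from the probability of exactly two successes, and for larger $x$ from monotonicity.

The next lemma turns a bound on the size of failed good cascades into a lower bound on their probability.

**Lemma 6.** Assume (H). Let $\lambda\in[1/m,1]$ and $x_*>0$ satisfy $\lambda^2nx_*\ge32\log m$. Suppose that $\varphi_G(x)-x\ge\lambda x$ whenever $x_*\le x\le1/2$. Then $q\ge c\varepsilon/x_*$.

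*Proof.* Split $M$ according to the value of $X$, and use $\mathbb P(X=x)\le\mathbb P(\Phi(x)\le x)$.

Values $X\le\min(x_*,1/2)$ contribute at most $2x_*q$. By (5), values in $(x_*,1/2]$ contribute at most
$$\sum_{j>nx_*}\frac jn\,e^{-\lambda^2j/4}\le\frac{C}{n\lambda^4}\,e^{-\lambda^2nx_*/8}\le\frac Cn.$$
For $x>1/2$, inequalities (10)–(12) give $\varphi_G(x)-x\ge c(1-x)$. By (5), these values contribute at most $\sum_{i\ge1}(i/n)^2e^{-ci}\le C/n$.

Thus $c\varepsilon\le M\le2x_*q+C\varepsilon/m$. The claim follows because $m$ is large. ∎

We shall also use the reverse Chernoff bound of Klein and Young [9]. Let $S$ be binomial with $N$ trials and mean at most $\mu\le N/2$. If $0<\zeta\le1/2$ and $\zeta^2\mu\ge3$, then
$$\mathbb P\big(S\le(1-\zeta)\mu\big)\ge e^{-9\zeta^2\mu}.\tag{13}$$

**Theorem 2.** Under (A) and (H), every equilibrium has the following properties.

i. Users with beliefs above a cutoff choose threshold 1, and users below it choose threshold 2. Users at the cutoff may mix between the two.

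ii. $|d\alpha_G-1|\le Cr$, whereas $d\alpha_B\le1-c$ and $\mathbb E_BX\le C\varepsilon$.

iii. $cr\le L\le Cr$.

*Proof.* The difference $U(p,1)-U(p,2)$ is strictly increasing in $p$, since $w_B(1)>0$. With Lemma 5, this gives i. Lemma 5 also gives the statements about $B$ in ii.

Threshold 0 is unused, so $L\ge\pi_Gq$. In view of (10) and Theorem 1, it remains to prove $\delta\le Cr$ and $q\ge cr$. Put
$$y=d\sqrt\varepsilon,\qquad\rho=\frac{\log m}{162\,m},$$
so that $r=y+162\rho$. Let $\Lambda$ be a large absolute constant. We prove three implications.

*(a) If $\delta\ge\rho$, then $q\ge c\min(\delta,1)$.* Let $\delta'=\min(\delta,1)$. For $x\le1/2$ we have $\varphi_G(x)-x\ge\delta'x/25$. This follows from the second term of (11) when $x\le1/d$, and from the first term otherwise. Now apply Lemma 6 with $\lambda=\delta'/25$ and $x_*=\Lambda\varepsilon/\delta'$. Its hypotheses hold because $m$ is large and $\lambda^2nx_*\ge\Lambda m\rho/625$.

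*(b) If $y\ge\rho$, then $q\ge cy$.* Here $r\le163y$. Let $x_*=\Lambda\varepsilon/y=\Lambda y/d^2$. For $x_*\le x\le1/d$, the bracket in (11) is at least
$$(\Lambda y/25-216r)x\ge2yx.$$
For $1/d\le x\le1/2$, it is at least $1/25-216r\ge2yx$. So Lemma 6 applies with $\lambda=y$, since $\lambda^2nx_*=\Lambda my\ge\Lambda m\rho$.

*(c) If $\delta<\rho$ and $y<\rho$, then $q\ge\rho$.* Take $x=\varepsilon/\rho$. Then $d^2x\le\rho$, and (3) gives $\varphi_G(x)\le x+3\varepsilon$. The binomial variable $n\Phi(x)-m$ therefore has mean at most $\mu=nx+2m\le(n-m)/2$.

Let $\zeta=3m/\mu\le1/2$, so that $3\le\zeta^2\mu\le9m\rho$. By (4) and (13),
$$\mathbb P_G(X\le x)\ge\mathbb P_G(\Phi(x)\le x)\ge e^{-81m\rho}=m^{-1/2}.$$
Hence $q\ge m^{-1/2}(1-x)^d\ge\rho$.

Since $q\le Cr$ and $r$ is small, (a) shows that $\delta\le Cr$. If $y\ge\rho$, then (b) gives $q\ge cr$. If $y<\rho$, then $r\le163\rho$, and (a) or (c) gives $q\ge cr$. ∎

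Minimizing $r$ over $m$ gives the best size of the push.

**Corollary 1.** Fix $d\ge3$, bounded signals satisfying (A), and $\tau=\infty$. For large $n$, the smallest equilibrium loss among push sizes with $r\le c_0$ is of order $(\log n/n)^{1/3}$. This order is attained at $m\asymp n^{1/3}(\log n)^{2/3}$.

Theorem 2 determines the distribution of thresholds. When the content is good, a fraction $(1+O(r))/d$ of the users have threshold 1 and the rest have threshold 2. To leading order this depends neither on the prior nor on the signals.

The explanation is that the choice between the two thresholds matters only when exactly one contact ever views. If good content were safely supercritical, that event would indicate bad content, and users would move to threshold 2. If good content were safely subcritical, it would not spread, contrary to Theorem 1.

## V. Reciprocal Ties

Now let the network be undirected. Each user has $d\ge3$ half-edges, $d(n+1)$ is even, and the half-edges are matched uniformly at random. Multiple edges count with multiplicity. We take $\tau=\infty$.

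There is a new difficulty. A user who waits also holds back her neighbors, so imitating one of them need not give the average utility. We overcome this by reweighting the utility function.

In this section we redefine
$$f(x)=\mathbb E\,a(\mathrm{Bin}(d-1,x)),\qquad\varphi(x)=\varepsilon+(1-\varepsilon)f(x).$$
As before, $K$ is the final count of a tagged user who never views, and (2) holds. We need its limit law even when $\varphi$ is tangent to the diagonal, since equilibrium does not rule this out.

**Lemma 7.** Fix $d\geq 3$. Let $n\to\infty$ with $m/n\to\varepsilon\in(0,1)$, and let the threshold distribution converge to $a$. Along a subsequence, $K$ converges in law to $\mathrm{Bin}(d,X)$, where the random variable $X\in(0,1]$ satisfies
$$\varphi(X)=X,\qquad\varphi(x)\ge x\ \text{ for }x\le X.\tag{14}$$

*Proof.* We use the clock construction of Janson and Luczak [10]. Time runs over $x\in[0,1)$, and unmatched half-edges ring at rate $1/(1-x)$. Let $Z(x)$ count the unmatched half-edges of viewers. While $Z>0$, select one of them and match it to the next other unmatched half-edge that rings. A non-viewer becomes a viewer when $\beta$ of her half-edges have rung.

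This exposes a uniform matching, and the cascade ends at the first time $\xi$ with $Z(\xi)=0$. The clocks of non-viewers are independent uniform variables, and $K$ counts the tagged user's clocks in $[0,\xi]$.

*Fluid limit.* When there are $j$ unmatched half-edges in total, their number falls by two at rate $(j-1)/(1-x)$. By the law of large numbers for this death process [10], that number divided by $nd$ converges uniformly in probability to $(1-x)^2$.

By the Glivenko–Cantelli theorem, the proportions of non-viewers with a given threshold and a given number of rings also converge uniformly. In particular, their unmatched half-edges, divided by $nd$, converge to $I(x)=(1-x)(1-\varphi(x))$. Hence, uniformly on $[0,\xi]$,
$$\frac{Z(x)}{nd}\to\psi(x):=(1-x)^2-I(x)=(1-x)(\varphi(x)-x).$$

*Removing the tagged user.* The process $Z$ has three kinds of jumps.

- A ring at a non-viewer other than the tagged user changes it by $d-\beta-1$ if she becomes a viewer, and by $-1$ otherwise.
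- A ring at the tagged user changes it by $-1$.
- A ring at a viewer changes it by $-2$.

Generate the last kind from an independent Poisson process on $[0,1)\times(0,\infty)$ of intensity $dx\,dz/(1-x)$, where a point $(x,z)$ acts if $z\le Z(x-)-1$. Define $Z_0$ from the same clocks and Poisson process, omitting the tagged user's rings.

A Poisson point lowers both processes, neither of them, or only the larger one. So it never increases $|Z-Z_0|$, and $|Z-Z_0|\le d$. Let $\xi_0$ be the first time that $Z_0\le d$. Then $\xi_0\le\xi$, $Z(\xi_0)\le2d$, and $\xi_0$ is independent of the tagged user's clocks.

Let $X$ be a subsequential limit in law of $\xi_0$. The fluid limit gives $\psi\ge0$ on $[0,X]$ and $\psi(X)=0$. This implies (14), by continuity when $X=1$. Also $X>0$, because $\psi(0)\ge\varepsilon$.

*The two times are close.* It remains to show that $\xi-\xi_0\to0$ in probability. Since $\xi\le1$, it suffices to treat $\xi_0$ bounded away from 1, and hence $X<1$.

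Non-viewers then ring at total rate $nd(1-X+o(1))$. For fixed $N$, the next $N$ rings of the first kind take time $o(1)$. With probability tending to one, no jump of another kind intervenes. Given $X$, these $N$ jumps converge to i.i.d. bounded steps with mean
$$\frac{-2(1-\varphi(X))-I'(X)}{1-\varphi(X)}=\frac{\psi'(X)}{1-X}\le0.$$

The steps are not identically zero. Indeed, a positive fraction of non-viewers have had no ring, and a first ring produces a step $-1$ or $d-2\ge1$. A nondegenerate random walk with nonpositive mean almost surely descends by $2d$. Letting $N\to\infty$ proves the claim. ∎

**Theorem 3.** Assume (A), fix $d\ge3$, and let $\tau=\infty$. On the undirected network, let $n\to\infty$ with $m/n\to\varepsilon\in(0,1)$. Every sequence of equilibria satisfies
$$\limsup_{n\to\infty}L\le Cd\sqrt\varepsilon.$$

*Proof.* We may assume that $d\sqrt\varepsilon$ is small. Take a subsequence attaining the limit superior, along which the joint law of $(p,\beta)$ converges and Lemma 7 applies in both states. The limit strategy is optimal for the limit utility (2), and (1) still holds. Let $x_1=\sqrt\varepsilon/d$.

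*Two outcomes are excluded.* If $X\le x_1$ almost surely in state $G$, then $a_G(0)\le x_1$ by (14). This gives $V\le(d+1)x_1$, contrary to (1).

In state $B$, the tagged user views with probability at least $\mathbb E_Bf_B(X)\ge\mathbb E_BX-\varepsilon$. So (1) also forces
$$\mathbb E_B(1-X)\ge c.\tag{15}$$

*Higher counts are better news.* By (15) and $X>0$, all the $w_B(k)$ are positive. Thus $U(p,k)-U(p,k')$ is strictly increasing in $p$ for $k<k'$, and optimal thresholds are nonincreasing in $p$. It follows that
$$a_G(k)-a_B(k)=\frac{\operatorname{Cov}(p,\mathbf 1\{\beta\le k\})}{\pi_G\pi_B}\ge0,$$
with equality only if the common value is 0 or 1.

Equality is impossible at $k=1$. If $a(1)=1$, then (14) gives $X=1$ in both states, contrary to (15). If $a(1)=0$, then $\varphi(2\varepsilon)<2\varepsilon$. This gives $X\le2\varepsilon\le x_1$ in state $G$, which was excluded.

Hence $\varphi_G>\varphi_B$ on $(0,1)$. By (14), every possible value of $X$ in state $G$ is at least every possible value in state $B$. The binomial family has monotone likelihood ratios, so
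$$w_G(k')w_B(k)\ge w_G(k)w_B(k')\qquad(k<k').$$
Therefore $v_p(k):=p\,w_G(k)-(1-p)w_B(k)$ is never negative after being positive. An optimal threshold $\beta$ must then have $k\ge\beta$ whenever $v_p(k)>0$, and $k<\beta$ whenever $v_p(k)<0$.

*Reweighting.* It follows that an optimal threshold also maximizes
$$\tilde U(p,\beta)=\sum_{k\ge\beta}(1-k/d)\,v_p(k).$$
Now
$$(1-k/d)\,\mathbb P(\mathrm{Bin}(d,x)=k)=(1-x)\,\mathbb P(\mathrm{Bin}(d-1,x)=k).$$
So $\tilde U$ is the utility of a user with $d-1\ge2$ links, when the law of $X$ is weighted by $1-X$.

The derivation of (7) did not require the laws of $X$ to have total mass one. With $\tilde D_\theta=\mathbb E_\theta[X(1-X)^2]$, it gives
$$s(\tilde D_G+\tilde D_B)\le\pi_G\mathbb E_G[(1-X)(f_G(X)-X)]-\pi_B\mathbb E_B[(1-X)(f_B(X)-X)]\le\varepsilon.$$
The last step uses $X=\varphi(X)$ and $|f-\varphi|\le\varepsilon$.

*Conclusion.* Consider either state. If $\varphi(x_1)<x_1$, then $X\le x_1$ almost surely. Otherwise, $\varphi(0)\ge\varepsilon$ and $|\varphi''|\le d^2$ give
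$$\varphi(x)-x\ge(1-x/x_1)(\varepsilon-d^2xx_1/2)>0\qquad(0\le x<x_1).$$
In that case $X\ge x_1$, and splitting at $X=1/2$ yields
$$\mathbb E(1-X)\le4\tilde D/x_1+(2\tilde D)^{1/2}\le Cd\sqrt\varepsilon.$$
By the two exclusions, $B$ is in the first case and $G$ is in the second. A threshold drawn uniformly from $\{1,\dots,d\}$ then gives
$$V\ge\pi_G\mathbb E_GX-\pi_B\mathbb E_BX\ge\pi_G-Cd\sqrt\varepsilon.\qquad∎$$

## VI. Users with Access to the Global Viewcount

We return to the directed network and show that the main ingredients of Theorem 1 are needed. The argument adapts the free-riding logic of [4].

**Theorem 4.** Let signals be bounded, and let $\tau$ be arbitrary. Every symmetric equilibrium has $L\ge\underline p^{\,2}$ in each of the following variants:

i. thresholds apply to the global viewcount;

ii. users observe the histories of both the global and the local viewcount, and may use any stopping rule;

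iii. thresholds apply to the local viewcount, but $m=0$ or $d=1$.

*Proof.* Consider a rule that ignores the private signal and stops at a time $\sigma$. Put $e_G=1-\mathbb E_G(1-\sigma/\tau)^+$ and $e_B=\mathbb E_B(1-\sigma/\tau)^+$. A user with belief $p$ who follows it has regret $pe_G+(1-p)e_B$.

Since $L$ is the mean regret in equilibrium, the rules prescribed to some set of beliefs of positive probability have $e_G+e_B\le L/\underline p$. Call one of them the *reference rule*. It gives every belief a regret of at most $L/\underline p$.

Consider i, ii, or $m=0$. If pull users never view, then $L=\pi_G\ge\underline p$. Otherwise, let $t$ be the first round at which a pull user decides to view with positive probability. We may choose the reference rule so that it never stops before $t$.

Up to round $t$ only push users have viewed, so all observations are independent of $\theta$. With $z=(1-t/\tau)^+$, a user who stops at $t$ has conditional regret
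$$p(1-z)+(1-p)z\ge\underline p.$$

She can switch to the reference rule instead. In case ii she runs it on a simulated local count $\#\{j\le d:u_j\le X_{t'}\}$, $t'\geq0$, with fresh uniform labels. Her actual links are independent of the others' behavior while she waits, so the rule keeps its values $e_G,e_B$ conditionally on what she has seen. Equilibrium therefore requires $\underline p\le L/\underline p$.

Finally, let $d=1$ and suppose that $L<\underline p^{\,2}$. The thresholds 0 and 2 have regret at least $\underline p$, so everyone uses threshold 1. Behavior is then independent of $\theta$, which gives $L\ge\underline p$, a contradiction. ∎

A platform can thus make users worse off by telling them more. The global counter lets each user see that nothing has yet been learned, and wait.

## VII. Related Works

Thresholds are exogenous in [2], [3] and in the theory of complex contagion [11]. They arise from coordination payoffs in [12], which also derives fluid limits for cascades on random networks. From [1] we take thresholds as strategies, the distinction between push and pull, and the utility function. We add a network and private signals, and remove the information in the push.

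Banerjee and Fudenberg [5] proved that a continuum of agents, arriving in exogenous order and sampling at least two predecessors, can learn from bounded signals. The comparison with imitation in Lemma 3 and the role of an assumption like (A) come from their work. In a finite population with irreversible choices, consensus can be random and wrong. Lemmas 2 and 4 deal with this problem.

The closest result is due to Hann-Caruthers, Pan and Tamuz [6]. On infinite directed regular trees, they show that patient agents who time an irreversible adoption are eventually correct with high probability in every symmetric equilibrium. Their proof also rests on improving upon imitation. They note that delay prevents this from yielding efficient utilities.

Their agents observe time and there is no push, so neither model contains the other. The present results concern finite networks and include the cost of delay (Theorem 1). They identify the equilibrium strategies and the exact rate (Theorem 2), and they cover an undirected network (Theorem 3).

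Sadler [13] studied the inferences that players draw from being exposed to a cascade that may be large. Board and Meyer-ter-Vehn [14] analyze learning on random networks with exogenous decision times and costly inspection. Nirei, Stachurski and Watanabe [15] obtain nearly critical chain reactions from Bayesian inference in a centralized market with very noisy signals. In Theorem 2, criticality arises for a fixed signal distribution, and only in the good state. Learning by agents who do not know their position in time is studied in [16]–[18], where the time of each decision is exogenous.

## VIII. Conclusions

Under the conditions of Theorem 1, rational thresholds turn a small, uninformative push into an accurate test of quality. Under those of Theorem 2, equilibrium also fixes the thresholds: one contact suffices for the optimists, two are needed for everyone else, and the proportions place good content at the critical point. With bounded signals, a public counter removes the incentive on which this test relies.

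Our positive results concern symmetric equilibria in threshold strategies. They do not cover users who know the network or who condition on the age of the content. The exact rate for $d=2$, and a finite-size analogue of Theorem 2 for undirected networks, also remain open.
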